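# A Short Proof of Consistency for Functional Kernel Machine Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Naiman and Song obtained a convergence rate for kernel machine regression with a sparse group lasso penalty on the scaling parameters. Their proof quotes a weighted empirical process inequality, which rests on chaining and peeling, and continues with an analysis of cases. We give a self-contained proof that needs none of these steps. One union bound and a three-term decomposition show that a certain Hölder constant of the noise is at most a tight random variable plus half of itself. The rates then follow from one scalar inequality. The original paper squares the sparse group lasso norm in its proof but not in its statement, and we settle both versions. The squared version holds for every entropy exponent $\psi\in(0,1)$. The unsquared version holds for $\psi<1/2$, and a counterexample shows that it fails for every $\psi\ge1/2$.

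**Keywords:** kernel machine regression; metric entropy; net argument; penalized least squares; sparse group regularization

## 1. Introduction

Functional kernel machine regression (FKMR) was proposed by Naiman and Song [1] to relate a scalar outcome to several functional predictors, such as the signals of a tri-axis accelerometer. It combines the least-squares kernel machine [2] with a scaling of the features in the style of the garrote [3]. The main theoretical result, Theorem 2 of [1], gives a rate for the fitted function and bounds the size of the estimator. Our contribution is an elementary proof of that result, contained in Appendices A.1 and A.2.

We first review the existing arguments and the ideas that we borrow.

### 1.1. Penalized Least Squares

The standard analysis is that of van de Geer [4] (Chapter 10), which is followed in [1,5]. It has three layers:

1. Chaining bounds the noise process on a ball.
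2. Peeling over radii turns this into a weighted bound, Lemma 8.4 of [4].
3. The weighted bound is inserted in the basic inequality, which is solved case by case.

Muro and van de Geer (2015) [6] work instead with the sum of the squared error and the penalty. We borrow this choice of quantity, which removes the third layer. Their proof uses Gaussian errors, convexity and Dudley's entropy bound. It does not apply here, since the FKMR criterion is not convex.

### 1.2. Chaining and Net Arguments

Our Lemma 1 replaces the first two layers. Its statement is classical, being a modulus of continuity of Dudley's type [7]. Cox and van Winden (2024) [8] reduce Hölder seminorms to countable suprema, as we do, but their reduction uses chaining.

We imitate instead the net argument for the norm of a matrix [9] (Lemma 4.4.1): approximate once, bound the remainder by a fraction of the unknown supremum, and subtract. Van Handel (2018) [10] uses a related absorption to control chaining functionals. Our union bound still ranges over all resolutions, but each pair of points is approximated at only one of them. Thus there is no chain, no entropy integral and no peeling. We are not aware of an earlier proof of these rates by this route, although the device itself is well known.

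Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. Appendix A gives the proofs, and Appendix B gives the counterexample.

## 2. Model and Estimation

As in Section 4 of [1], we observe
$$y_i=f_0(\mathbf z_i)+\epsilon_i,\qquad f_0=h_0\circ\Gamma_0,\qquad i=1,\dots,n,$$
with $\mathbf z_i\in\mathbb R^s$. The function $h_0$ belongs to a reproducing kernel Hilbert space (RKHS) $\mathcal H_{\mathcal K}$. The map $\Gamma_0$ belongs to the space $\mathcal A$ of coordinatewise scalings $\Gamma(\mathbf z)=(\gamma_1z_1,\dots,\gamma_sz_s)$, $\gamma\in\mathbb R^s$. We write $\|h\|$ for the RKHS norm and $\|\Gamma\|$ for the sparse group lasso norm of $\gamma$. The proofs use only that these are norms.

We condition on the design and identify a function with its vector of values at the design points. Put $(u,v)_n=n^{-1}\sum_iu_iv_i$ and $\|v\|_n^2=(v,v)_n$. Our probability bounds do not depend on the design, so they also hold unconditionally.

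For $q\in\{1,2\}$, let $(\hat h,\hat\Gamma)$ be any minimizer over $\mathcal H_{\mathcal K}\times\mathcal A$ of
$$\|\mathbf Y-h\circ\Gamma\|_n^2+\lambda_1\|h\|^2+\lambda_2\|\Gamma\|^q.\tag{1}$$
Set
$$I_q(h,\Gamma)=\|h\|^2+\|\Gamma\|^q,\qquad I_0=I_q(h_0,\Gamma_0),\qquad \hat I=I_q(\hat h,\hat\Gamma),\qquad \hat f=\hat h\circ\hat\Gamma.$$

Three points in the statement of Theorem 2 of [1] require comment.

- The criterion and the theorem are printed with $q=1$. The class $\mathcal B$ below and the proof, from (A10) to the conclusions (A17) and (A18) of [1], have $q=2$. We treat both exponents.
- The condition $\lambda_1=O_p(1)\lambda_2$ is explained in Appendix A.4 of [1] to mean that the two parameters have the same order. We use it in that sense. A one-sided bound does not suffice; see Appendix B.
- The right side of (12) in [1] omits the subscripts of $h_0$ and $\Gamma_0$, which appear in (A17) there.

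## 3. Theoretical Guarantees

Let $H(\delta,V)$ be the logarithm of the least number of $\|\cdot\|_n$-balls of radius $\delta$, with arbitrary centers, that cover $V$. Define
$$b(h,\Gamma)=\frac{h\circ\Gamma-f_0}{I_2(h,\Gamma)+I_2(h_0,\Gamma_0)},\qquad \mathcal B=\{b(h,\Gamma):h\in\mathcal H_{\mathcal K},\ \Gamma\in\mathcal A\}.$$
Note that $0=b(h_0,\Gamma_0)\in\mathcal B$. The following assumptions are those of [1].

**Assumption 1.** *Given the design, the errors are independent and centered, as in the model of [1], and $C_1^2\{E\exp(\epsilon_i^2/C_1^2)-1\}\le C_2$ for all $i$ and $n$.*

**Assumption 2.** *We have $I_0>0$, and there are constants $C_3>0$ and $\psi\in(0,1)$ such that $H(\delta,\mathcal B)\le C_3\delta^{-2\psi}$ for all $\delta>0$ and all $n$.*

Assumption 3 of [1], that $\sup_{b\in\mathcal B}\|b\|_n\le C_4$, is not needed. If the entropy bound is postulated only for small $\delta$, that assumption extends it to all $\delta$ with a larger $C_3$.

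Put $\sigma^2=3C_1^2+2C_2$ and $X(v)=\sqrt n\,(\epsilon,v)_n$. For $V\subset\mathbb R^n$, let
$$M(V)=\sup_{a,b\in V,\ a\ne b}\frac{X(a-b)}{\|a-b\|_n^{1-\psi}}\ \ge 0,$$
where an empty supremum is zero.

**Lemma 1** (Hölder bound). *Let Assumption 1 hold, and let $V$ be a set, nonrandom given the design, with $H(\delta,V)\le C\delta^{-2\psi}$ for all $\delta>0$. There is a constant $c_\psi$, depending only on $\psi\in(0,1)$, such that*
$$P\{M(V)>c_\psi\sigma\sqrt C\,t\}\le2e^{2-t^2/2},\qquad t\ge3.$$
*In particular, $M(V)=O_p(1)$.*

**Theorem 1** (Consistency). *Let Assumptions 1 and 2 hold, and suppose that*
$$\lambda_2^{-1}=n^{\frac1{1+\psi}}I_0^{\frac{1-\psi}{1+\psi}},\qquad \kappa:=\max(\lambda_1/\lambda_2,\ \lambda_2/\lambda_1)=O_p(1).\tag{2}$$
*Then*
$$\|\hat h\circ\hat\Gamma-h_0\circ\Gamma_0\|_n=O_p\big(n^{-\frac1{2+2\psi}}\big)\,I_0^{\frac{\psi}{1+\psi}},\tag{3}$$
$$\|\hat h\|^2+\|\hat\Gamma\|^q=O_p(1)\,I_0,\tag{4}$$
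*in each of the following settings:*

*(a) $q=2$ and $\psi\in(0,1)$.*

*(b) $q=1$ and $\psi\in(0,1/2)$.*

*(c) $q=1$ and $\psi\in(0,1)$, provided that either $I_1$ replaces $I_2$ in the definition of $\mathcal B$, or $\mathcal A$ is replaced by a fixed bounded subset containing $\Gamma_0$.*

Part (a) is the result derived in Appendix A.4 of [1], and part (b) is the result as printed. Part (c) covers the reading in which no scaling norm is squared, as well as the restriction of $\gamma$ to a ball made in Appendix A.5 of [1]. We do not prove the printed statement for $\psi\ge1/2$, because it is false there.

**Proposition 1** (Sharpness). *For every $\psi\in[1/2,1)$ there is a model with a continuous kernel, an i.i.d. design and Gaussian errors that satisfies Assumptions 1–3 of [1] and has the following property. With $q=1$ and $\lambda_1=\lambda_2$ as in (2), minimizers of (1) exist, and every choice of them satisfies*
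$$P(\|\hat f-f_0\|_n\ge1/3)\to1.$$
*Both (3) and (4) fail in this model.*

Lemma 1 is proved in Appendix A.1, Theorem 1 in Appendices A.2 and A.3, and Proposition 1 in Appendix B.

## 4. Conclusions

The consistency of the FKMR estimator follows from two inequalities in which an unknown quantity bounds itself. The first has the form $M\le cT+M/2$ and controls the noise. The second has the form $U\le cU^\theta$ with $\theta<1$, and controls the error and the penalty together. No result from empirical process theory is quoted in the proof.

The same argument shows that the power of the scaling penalty matters. Without the square, the stated assumptions guarantee the rates exactly when $\psi<1/2$. Squaring the penalty, or bounding the scaling parameters, restores them for all $\psi<1$.

## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 1

We first recall the usual tail bound for a fixed vector. Use the inequalities
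$$e^x\le1+x+\tfrac12x^2e^{|x|},\qquad |t\epsilon_i|\le\frac{t^2C_1^2}2+\frac{\epsilon_i^2}{2C_1^2},\qquad \epsilon_i^2\le2C_1^2e^{\epsilon_i^2/(2C_1^2)}.$$
With Assumption 1, they give $Ee^{t\epsilon_i}\le1+t^2(C_1^2+C_2)e^{t^2C_1^2/2}\le e^{\sigma^2t^2/2}$. By independence and Markov's inequality,
$$P\{X(v)>t\sigma\|v\|_n\}\le e^{-t^2/2},\qquad t>0.$$

*The union bound.* For each integer $k\ge1$, cover $V$ by at most $e^k$ balls of radius $\delta_k=(C/k)^{1/(2\psi)}$, and choose a point of $V$ in each. This gives a set $V_k\subset V$ of at most $e^k$ points that comes within $2\delta_k$ of every point of $V$. Let
$$T=\sup_{k\ge1}\ \max_{u,v\in V_k,\ u\ne v}\frac{X(u-v)}{\sigma\sqrt k\,\|u-v\|_n}\ \ge0.$$
For $t\ge3$,
$$P(T>t)\le\sum_{k\ge1}e^{2k}e^{-kt^2/2}\le2e^{2-t^2/2}.\tag{A1}$$

*The absorption.* Write $M=M(V)$. The set $V$ is bounded, so the Cauchy–Schwarz inequality gives $M\le\sqrt n\,\|\epsilon\|_n\operatorname{diam}(V)^\psi<\infty$. Define $\eta\in(0,1/4)$ by $\eta^{1-\psi}=1/4$.

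Take $a,b\in V$ with $d=\|a-b\|_n>0$, and put
$$x=C(\eta d/2)^{-2\psi},\qquad k=\lceil x\rceil.$$
No ball of radius $\eta d/2$ contains both $a$ and $b$. Hence $x\ge H(\eta d/2,V)\ge\log2>1/2$, and so $k\le2x$.

Since $2\delta_k\le\eta d$, there are $u,v\in V_k$ within $\eta d$ of $a$ and $b$, respectively. Then $\|u-v\|_n\le2d$, and
$$
\begin{aligned}
X(a-b)&=X(u-v)+X(a-u)+X(v-b)\\
&\le\sigma T\sqrt{2x}\cdot2d+2M(\eta d)^{1-\psi}\\
&\le\Big\{3(2/\eta)^\psi\sigma\sqrt C\,T+\frac M2\Big\}\,d^{1-\psi}.
\end{aligned}
$$
Divide by $d^{1-\psi}$, take the supremum over $a$ and $b$, and subtract the finite quantity $M/2$. This gives $M\le c_\psi\sigma\sqrt C\,T$ with $c_\psi=6(2/\eta)^\psi$. The lemma now follows from (A1). □

### Appendix A.2. Proof of Theorem 1(a)

The argument up to (A4) is valid for either $q$. Write $\lambda=\lambda_2$ and $r=\|\hat f-f_0\|_n$, and set
$$U=\frac{r^2+\lambda(\hat I+I_0)}{\lambda I_0}\ \ge1.$$
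Then
$$r^2\le\lambda I_0U,\qquad \hat I+I_0\le I_0U.$$
By (2), $(\lambda I_0)^{1/2}=n^{-1/(2+2\psi)}I_0^{\psi/(1+\psi)}$. Thus both (3) and (4) follow once we show that $U=O_p(1)$.

Compare the values of (1) at $(\hat h,\hat\Gamma)$ and $(h_0,\Gamma_0)$, and expand the square. Since $\lambda/\kappa\le\lambda_1\le\kappa\lambda$, we obtain
$$\kappa^{-1}(r^2+\lambda\hat I)\le2(\epsilon,\hat f-f_0)_n+\kappa\lambda I_0.\tag{A2}$$

Suppose that $\hat f-f_0=Dv$, where $D>0$ and $v$ lies in a set $V$ containing $0$. By the definition of $M(V)$,
$$(\epsilon,\hat f-f_0)_n\le n^{-1/2}M(V)\,r^{1-\psi}D^\psi.\tag{A3}$$
By (2), $n^{-1/2}=\lambda^{(1+\psi)/2}I_0^{(1-\psi)/2}$. Using this and $r^2\le\lambda I_0U$ in (A3), and substituting in (A2), we get
$$U\le1+\kappa^2+2\kappa M(V)\,U^{\frac{1-\psi}2}(D/I_0)^\psi.\tag{A4}$$

For $q=2$, the definition of $\mathcal B$ allows us to take $V=\mathcal B$ and $D=\hat I+I_0\le I_0U$. As $U\ge1$, (A4) gives $U\le\{1+\kappa^2+2\kappa M(\mathcal B)\}\,U^{(1+\psi)/2}$. Therefore
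$$U\le\{1+\kappa^2+2\kappa M(\mathcal B)\}^{\frac2{1-\psi}},$$
which is $O_p(1)$ by Lemma 1. □

### Appendix A.3. Proof of Theorem 1(b) and (c)

Now $q=1$. Only the choice of $V$ and $D$ in (A4) changes.

*Part (c).* If $\mathcal B$ is defined with $I_1$, the last paragraph of Appendix A.2 applies unchanged. Suppose instead that $\|\Gamma\|\le R$ on $\mathcal A$, where $R\ge1$. Take $V=\mathcal B$ and
$$D=I_2(\hat h,\hat\Gamma)+I_2(h_0,\Gamma_0)\le RI_0U.$$
The same paragraph then applies with $R^\psi M(\mathcal B)$ in place of $M(\mathcal B)$.

*Part (b).* Let $V=\{b_1-b_2+b_3:b_1,b_2,b_3\in\mathcal B\}$. This set contains $0$, and
$$H(\delta,V)\le3H(\delta/3,\mathcal B)\le27C_3\delta^{-2\psi}.$$
Hence $M(V)=O_p(1)$ by Lemma 1. Put
$$D_0=I_2(h_0,\Gamma_0),\qquad \omega=\|\hat\Gamma\|^2+D_0,\qquad D=D_0+\|\hat h\|\sqrt\omega.$$
On $(0,\infty)$, the continuous function $t\mapsto(t^2\|\hat h\|^2+\omega)/(2t)$ is unbounded and has infimum $\|\hat h\|\sqrt\omega<D$. It therefore equals $D$ at some $t$. Choose also $\Gamma'\in\mathcal A$ with $\|\Gamma'\|^2=D-D_0$. Then
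$$b(t\hat h,\hat\Gamma)-b(-t\hat h,\hat\Gamma)=\frac{\hat f}D,\qquad b(0,\Gamma')=-\frac{f_0}D,$$
so $(\hat f-f_0)/D\in V$.

It remains to bound $D$. We have $D_0\le I_0(1+I_0)$ and $\|\hat h\|^2\le I_0U$. Also,
$$\omega\le\|h_0\|^2+(\|\hat\Gamma\|+\|\Gamma_0\|)^2\le I_0(1+I_0)U^2.$$
Thus $D\le2(1+I_0)I_0U^{3/2}$, and (A4) gives
$$U\le\{1+\kappa^2+2\kappa(2+2I_0)^\psi M(V)\}\,U^{\frac12+\psi}.$$
Since $I_0$ is a constant and $\psi<1/2$, it follows that $U=O_p(1)$. □

## Appendix B. Discussion of the Unsquared Penalty

This appendix proves Proposition 1 and is not used in the proof of Theorem 1. We construct a kernel for which the penalty with $q=1$ amounts to $\|f\|^{2/3}$. The threshold $\psi=1/2$ agrees with the sufficient condition $\nu>2\psi/(1+\psi)$ for penalties $\|f\|^\nu$ in [4] (Theorem 10.2).

*The model.* Fix $\psi\in[1/2,1)$ and let $m=1/(2\psi)\in(1/2,1]$. Let $W$ be the Sobolev space of real 1-periodic functions $g$ whose Fourier coefficients $c_j$ satisfy
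$$\|g\|_W^2=\sum_{j\in\mathbb Z}(1+j^2)^m|c_j|^2<\infty.$$
Its reproducing kernel is $k(u-u')$, where $k(u)=\sum_j(1+j^2)^{-m}\cos(2\pi ju)$. We use one published result [11]: for $m>1/2$, the unit ball of $W$ has $\delta$-entropy at most $C_m\delta^{-1/m}$ in the supremum norm, for all $\delta>0$.

Take $s=1$, so that $\|\Gamma\|=|\gamma|$, and let
$$\mathcal K(x,x')=xx'\,k(\log|x|-\log|x'|),$$
with value zero when $xx'=0$. This kernel is continuous and positive semidefinite. Its RKHS consists of the functions $h_g(x)=x\,g(\log|x|)$ with $g\in W$, and $\|h_g\|=\|g\|_W$. Translations preserve the norm of $W$, so
$$h\circ\Gamma\in\mathcal H_{\mathcal K},\qquad\|h\circ\Gamma\|=|\gamma|\,\|h\|.\tag{A5}$$

Let $z_i=e^{u_i}$, with the $u_i$ i.i.d. uniform on $[0,1]$. Let the $\epsilon_i$ be i.i.d. $N(0,100^2)$ and independent of the design. Take $h_0(x)=x$ and $\gamma_0=1$. Then $I_0=2$ and $\lambda_1=\lambda_2=\lambda\le n^{-1/(1+\psi)}$.

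*The assumptions.* Assumption 1 is clear. By (A5) and the inequality $|\gamma|\,\|h\|\le I_2(h,\Gamma)/2$, every element of $\mathcal B$ has RKHS norm at most $1/2$. Moreover, $\|h_g\|_n\le e\|g\|_\infty$. The cited entropy bound therefore gives Assumptions 2 and 3 of [1], with constants that do not depend on the design.

*Existence of minimizers.* By (A5), among the pairs with $h\circ\Gamma=f$, the least value of $I_1$ is attained and equals $3\cdot2^{-2/3}\|f\|^{2/3}\le2\|f\|^{2/3}$. Projecting $f$ onto the span of the $\mathcal K(\cdot,z_i)$ preserves its fitted values and does not increase its norm. On this finite-dimensional space, the resulting criterion is continuous and coercive, so it has a minimizer.

*A function that fits part of the noise.* Let $n>8$, and let $\rho$ be the distance on $\mathbb R/\mathbb Z$. Let $G$ be the set of indices $i$ such that $\rho(u_i,u_j)\ge2/n$ for all $j\ne i$. Then
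$$P(1\in G)=(1-4/n)^{n-1}\to e^{-4},\qquad P(1,2\in G)=(1-8/n)^{n-2}+O(1/n)\to e^{-8}.$$
By Chebyshev's inequality, $n^{-1}\sum_{i\in G}\epsilon_i^2$ converges in probability to $100^2e^{-4}>183$. Define
$$g(u)=\sum_{i\in G}\frac{\epsilon_i}{z_i}\max\{1-n\rho(u,u_i),0\},\qquad f=h_0+h_g.$$
Then $f(z_i)=y_i$ for $i\in G$, and $f(z_i)=f_0(z_i)$ for $i\notin G$. Hence
$$\|\mathbf Y-f\|_n^2=\|\epsilon\|_n^2-\frac1n\sum_{i\in G}\epsilon_i^2.$$

The tent functions in $g$ do not overlap, so $\int_0^1g^2\le\|\epsilon\|_n^2$ and $\int_0^1(g')^2\le2n^2\|\epsilon\|_n^2$. By Parseval's identity and Hölder's inequality,
$$\|g\|_W^2\le\Big(\sum_j|c_j|^2\Big)^{1-m}\Big(\sum_j(1+j^2)|c_j|^2\Big)^m\le n^{2m}\|\epsilon\|_n^2.$$
Since $\psi\ge1/2$, we have $2m/3\le1/(1+\psi)$, and so $\lambda n^{2m/3}\le1$. Consequently, $f$ can be represented with a penalty of at most
$$2\lambda(1+n^m\|\epsilon\|_n)^{2/3}\le2(1+\|\epsilon\|_n)^{2/3}.$$
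The right side converges in probability to $2\cdot101^{2/3}<44$.

*Inconsistency.* Comparison with $f$ shows that, with probability tending to one, every minimizer satisfies $\|\mathbf Y-\hat f\|_n^2\le\|\epsilon\|_n^2-100$. On this event,
$$\|\hat f-f_0\|_n\ge\|\epsilon\|_n-\|\mathbf Y-\hat f\|_n\ge\frac{50}{\|\epsilon\|_n},$$
and the right side converges in probability to $1/2$. This proves the probability statement and disproves (3).

If (4) held, then $D=I_2(\hat h,\hat\Gamma)+I_2(h_0,\Gamma_0)$ would be $O_p(1)$. Inequalities (A2) and (A3), with $V=\mathcal B$, would give $r^2\le O_p(n^{-1/2})\,r^{1-\psi}+2\lambda$. This forces $r=o_p(1)$, a contradiction. □

The same model shows why $\lambda_1$ needs a lower bound. Keep $\lambda_2$ as in (2) and take $\lambda_1=n^{-3}$, so that $\lambda_1=O(1)\lambda_2$. For either $q$, the pair $h=f$, $\gamma=1$ has a penalty that tends to zero in probability, and the comparison above again gives inconsistency.
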